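# Sharp Gaussian Tail Bounds for the Constant in Mangasarian's Global Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian bounded the error at a feasible point $x$ of a solvable monotone affine variational inequality by $\alpha(1+\|y(x)\|)\|r(x)\|$, where $y(x)$ is a gradient projection step and $r(x)=x-y(x)$. We determine how small $\alpha$ can be guaranteed to be when only the constant vector is perturbed, by Gaussian noise of standard deviation $\sigma\le1$. Consider $n\ge2$ variables, a matrix of norm at most one, arbitrarily many constraints, and $R\ge1$. The worst-case probability that there is a solution of norm at most $R$ while the best $\alpha$ exceeds $t$ is, up to absolute factors,
$$\min\{1,\ (\sqrt n+n^{1/4}R)/(\sigma t)\}.$$
If the norm of the solution is added to the weight $1+\|y(x)\|$, the same formula holds with $\log 2R$ in place of $R$. The lower bounds are attained by linear programs, built from Reed–Solomon codes for the terms in $n^{1/4}$. The upper bounds follow from inequalities valid for all maximal monotone operators.

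## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, possibly nonsymmetric, and let $X=\{x\mid Ax\ge b,\ x\ge0\}$ be nonempty. We study the problem of finding $\bar x\in X$ with
$$(x-\bar x)\cdot(M\bar x+q)\ge0\qquad\forall x\in X.\tag{1.1}$$
Write $\bar X$ for its solution set, $(\cdot)^+$ for the projection on $X$, and
$$y(x):=(x-Mx-q)^+,\qquad r(x):=x-y(x).$$
Mangasarian [10, Theorem 3.3] proved that if $\bar X\neq\emptyset$, then
$$\operatorname{dist}(x,\bar X)\le\alpha\,(1+\|y(x)\|)\,\|r(x)\|\qquad\forall x\in X\tag{1.2}$$
for some $\alpha$, and deduced global linear convergence of regular splitting methods for symmetric $M$. We also consider the more generous bound
$$\operatorname{dist}(x,\bar X)\le\beta\,(1+\|\bar x\|+\|y(x)\|)\,\|r(x)\|\qquad\forall x\in X,\tag{1.3}$$
where $\bar x$ is the solution of least norm. From now on $\alpha$ and $\beta$ denote the least valid constants, so that $\beta\le\alpha$.

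No estimate of $\alpha$ can be uniform in $q$: for $M=0$, $X=[0,\infty)$ and $q>0$ we have $\alpha\ge1/q$. How far can (1.2) be improved if a small fraction of the vectors $q$ is set aside? Let $q=\bar q-\sigma g$, with $g$ a standard Gaussian vector, and let $\mathcal E_R$ be the event that (1.1) has a solution of norm at most $R$. For $n\ge2$, $R\ge1$, $0<\sigma\le1$ and $t>0$ we prove
$$\sup\ \Pr(\mathcal E_R,\ \alpha>t)\asymp\min\Big\{1,\ \frac{\sqrt n+n^{1/4}R}{\sigma t}\Big\},\tag{1.4}$$
$$\sup\ \Pr(\mathcal E_R,\ \beta>t)\asymp\min\Big\{1,\ \frac{\sqrt n+n^{1/4}\log2R}{\sigma t}\Big\}.\tag{1.5}$$
The suprema are over all $\bar q$, all $A,b$ with any number of rows, and all positive semidefinite $M$ with $\|M\|\le1$.

Thus the conditioning of $M$ and $A$ can be eliminated from the estimate, but the size of the solution cannot. This remains so even when that size is included in the weight. Its exact price is $n^{1/4}R$ in (1.2), less than the $\sqrt n\,R$ that rescaling the case $R=1$ would suggest, and $n^{1/4}\log 2R$ in (1.3).

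The deterministic bounds of Mangasarian and Shiau [12], Luo and Tseng [9], and Mangasarian and Ren [11] have constants that depend on the conditioning of the data. Qualitative regularity for almost every $q$ goes back to Mignot [13]; see also [5]. Khanin and Zhang [8, Section 9] give a quantitative version for convex functions with bounded subgradients, and Areces, Duchi and Sommers [3] use random tilts of monotone operators in stochastic optimization. Polynomial estimates of related condition measures are known for linear programs [6, 18] and matrix games [2] when the matrix is random. Here both matrices are fixed and arbitrary, and we obtain the exact order.

The exponent $1/4$ is that of the largest Gaussian surface area of a convex set, found by Ball [4] and Nazarov [15]; see also [14]. Ball's bound was already applied to condition numbers in [6]. It does not apply directly here, because the set of $q$ having a solution of norm at most $R$ need not be convex. Our examples adapt Nazarov's random construction, using the polynomial set systems of Nisan and Wigderson [16] to stay in the nonnegative orthant.

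Section 2 collects background. Section 3 proves the lower bounds in (1.4) and (1.5), and Section 4 proves the upper bounds. Section 5 records some consequences and a remaining question.

Our notation is as follows. Norms are Euclidean, and $x\cdot y$ is the scalar product. The law of $g$ is $\gamma$ and its density is $\varphi$. The normal cone to a convex set $B$ is $N_B$. We put
$$H:=n^{1/4},\qquad\psi(x):=(1+\|x\|^2)^{1/2}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors.

## 2. Preliminary Background: Monotone Operators and Gaussian Measure

We use the following standard facts about a maximal monotone operator $T$ on $\mathbb R^n$ [17, Chapter 12].

- Its graph is closed, and $T$ and $T^{-1}$ have convex values.
- For almost every $z$, the set $T^{-1}(z)$ has at most one point.
- If the domain of $T$ is bounded, then $T$ is onto.
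- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

For $R\ge1$ and $\rho>0$, let $\mathcal A(\rho)$ be the set of $z$ for which there are $x,y,e$ with
$$z\in T(x),\qquad z+e\in T(y),\qquad\|x\|\le R,\qquad(1+\|y\|)\|e\|<\rho\|y-x\|.\tag{2.1}$$
Define $\mathcal B(\rho)$ in the same way, with $1+\|x\|+\|y\|$ in place of $1+\|y\|$. Both sets are countable unions of compact sets.

The next reduction uses the observation, from the proof of [10, Theorem 3.1], that $y(x)$ solves a perturbed problem.

**2.1 Proposition** Let $\|M\|\le1$, $t\ge2$, $\rho=4/(\sigma t)$ and $T(x)=\sigma^{-1}(Mx+\bar q+N_X(x))$. On $\mathcal E_R$, the inequality $\alpha>t$ implies $g\in\mathcal A(\rho)$, and $\beta>t$ implies $g\in\mathcal B(\rho)$.

**Proof** The operator $T$ is maximal monotone and $g\in T(\bar x)$. Let $x\in X$, $y=y(x)$ and $r=r(x)$. The projection condition $x-Mx-q-y\in N_X(y)$ says that $g+e\in T(y)$, where $\sigma e=(I-M)r$. Let $w\ge1$ be either weight. If $\|x-\bar x\|>tw\|r\|$, then
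$$\|y-\bar x\|>(t-1)w\|r\|\ge\sigma tw\|e\|/4.\qquad\blacksquare$$

We also need the Hopf–Dunford–Schwartz inequality [7, Section VIII.7]. If $P_\tau$ is a strongly continuous semigroup of positive contractions of $L^1(\mu)$ that are also contractions of $L^\infty(\mu)$, then for $f\ge0$,
$$\mu\Big\{\sup_{a>0}\frac1a\int_0^aP_\tau f\,d\tau>\lambda\Big\}\le\frac C\lambda\int f\,d\mu.$$
Semigroup maximal functions were used for Lipschitz estimates of Sobolev functions in [1].

**2.2 Lemma** (Maximal inequality) For a bounded Borel function $f\ge0$, let
$$f^*(z):=\sup_{a>0}\frac1a\int_0^ae^{-n\tau}\,\mathbb Ef(z+\sqrt\tau g)\,d\tau.$$
Then $\gamma\{f^*>\lambda\}\le C\lambda^{-1}\sup_{\theta\ge1}\mathbb Ef(\theta g)$.

**Proof** Let $\gamma_u$ be the law of $\sqrt{1+u}\,g$, and put $\mu=\int_0^\infty ne^{-nu}\gamma_u\,du$. Comparison of densities gives $\gamma_u\ge e^{-nu/2}\gamma$, so $\mu\ge\frac23\gamma$. The semigroup $P_\tau f(z)=e^{-n\tau}\mathbb Ef(z+\sqrt\tau g)$ satisfies
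$$\int P_\tau f\,d\mu=\int_\tau^\infty ne^{-nu}\Big(\int f\,d\gamma_u\Big)du\le\int f\,d\mu.$$
It also contracts $L^\infty(\mu)$, and it is strongly continuous because bounded continuous functions are dense in $L^1(\mu)$. The quoted inequality gives the result. ∎

## 3. Lower Bounds for the Error Bound Constants

We first find nonnegative unit vectors whose largest scalar product with a Gaussian vector lies, with probability at least $c$, in an interval of length $Cn^{-1/4}$. Write $g=(\hat g,g_n)$ with $\hat g\in\mathbb R^{n-1}$.

**3.1 Lemma** (Reed–Solomon directions) For $n\ge2$ there are distinct nonnegative unit vectors $a_1,\dots,a_N\in\mathbb R^{n-1}$ and numbers $h>0$ and $0<w\le C/H$ with the following property. If
$$f(\hat g):=\max_ia_i\cdot\hat g,\qquad Z:=\#\{i\mid a_i\cdot\hat g>h\},$$
then the event $\Omega:=\{h<f(\hat g)\le h+w,\ Z\le C\}$ has probability at least $c$.

**Proof** For $n$ below any fixed threshold, one coordinate vector and $h=w=1$ suffice. For larger $n$, take a prime $k$ with $\frac12\sqrt{n-1}\le k\le\sqrt{n-1}$, and index $k^2$ of the coordinates by $\mathbb F_k^2$. Put $d=\lfloor k/(8\log k)\rfloor$. To each polynomial over $\mathbb F_k$ of degree less than $d$, associate $k^{-1/2}$ times the indicator vector of its graph. This gives $N=k^d$ unit vectors.

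Define $h$ by $\Pr(g_1>h)=1/N$. Then $\mathbb EZ=1$, and the usual Gaussian tail estimates give
$$ck\le h^2\le k/4,\qquad N^{-1}\asymp h^{-1}e^{-h^2/2}.$$

Two distinct polynomials agree at $J<d$ points, so the corresponding scalar products have correlation $\kappa=J/k\le\frac12$. The negative logarithm of their joint density is convex. Bounding it below by its tangent plane at $(h,h)$ shows that both exceed $h$ with probability at most
$$Ce^{-h^2/(1+\kappa)}\Big(\int_0^\infty e^{-hu/(1+\kappa)}du\Big)^2\le CN^{-2}e^{\kappa h^2}\le CN^{-2}2^J.$$
Now $2^J$ counts the subsets of $\mathbb F_k$ on which the two polynomials agree. Exactly $k^{d-l}$ polynomials agree with a given one on a given set of size $l<d$. Hence, with one polynomial fixed, the sum of $2^J$ over all the others is at most
$$\sum_{l<d}\binom klk^{d-l}\le N(1+1/k)^k\le3N.$$
Thus $\mathbb EZ^2\le C$, and $\Pr(Z\ge1)\ge1/\mathbb EZ^2\ge c$. Finally,
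$$\Pr(Z>u)\le1/u,\qquad\Pr(f(\hat g)>h+u/h)\le N\Pr(g_1>h+u/h)\le e^{-u}.$$
Take $u$ to be a large absolute constant and $w=u/h$. ∎

**3.2 Theorem** (Lower bounds) Let $n\ge2$, $R\ge1$, $0<\sigma\le1$ and $t>0$. The lower bounds in (1.4) and (1.5) hold even when $M=0$ and $X$ is a polytope contained in $\{\|x\|\le R\}$.

**Proof** It suffices to obtain each term of each numerator separately.

*The term $\sqrt n$.* Take $X=[0,n^{-1/2}]^n$ and $\bar q=0$. Almost surely the solution is a unique vertex $\bar x$. Its neighbor $x$ in coordinate $i$ satisfies $\|x-\bar x\|=n^{-1/2}$ and $\|r(x)\|\le\sigma|g_i|$. Therefore
$$\alpha\ge\beta\ge\big(3\sigma\sqrt n\min_i|g_i|\big)^{-1}.$$
By independence, the right side exceeds $t$ with probability at least $c\min\{1,\sqrt n/(\sigma t)\}$.

*The terms in $n^{1/4}$.* We use Lemma 3.1. Let $K$ and $L$ be integers with $1\le L\le\min\{K,\log_22R\}$. Divide $(h,h+w]$ into $K$ intervals of length $\delta=w/K$. We can select $L$ of them, with left endpoints $\ell_1<\dots<\ell_L$, so that
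$$\Pr\big(\Omega,\ \ell_j<f(\hat g)<\ell_j+\delta\text{ for some }j\big)\ge cL/K.\tag{3.1}$$
Set $R_0=b_0=0$, and for $1\le j\le L$ set
$$R_j:=2^{j-L-1}R\ge\tfrac12,\qquad b_j:=\sum_{l\le j}(R_l-R_{l-1})\ell_l.$$
For a large number $Q\ge2b_L$, let
$$X:=\operatorname{conv}\{(R_ja_i,\ b_j/Q)\mid 0\le j\le L,\ 1\le i\le N\},\qquad\bar q:=(0,\sigma Q).$$
This polytope lies in the nonnegative orthant and in the ball of radius $R$. Call $j$ the level of the listed point.

Problem (1.1) minimizes $q\cdot x$ over $X$. With $\omega=1-g_n/Q$, the least objective value at level $j$ is
$$\sigma\sum_{l\le j}(R_l-R_{l-1})\big(\omega\ell_l-f(\hat g)\big).\tag{3.2}$$
On the event in (3.1), define
$$\hat g':=\hat g-\delta\sum_{i:\,a_i\cdot\hat g>h}a_i,\qquad\text{so that}\quad\|\hat g'-\hat g\|\le C\delta.$$
The $a_i$ are nonnegative unit vectors. Hence this change lowers every scalar product that exceeded $h$ by at least $\delta$, and raises none. With $\ell_{L+1}=\infty$, we therefore have almost surely on this event
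$$f(\hat g')<\ell_j<f(\hat g)<\ell_{j+1}.$$
Since $\omega\to1$ as $Q\to\infty$, we can fix $Q$ so that, on a subevent of probability at least $cL/K$, we have $\omega>0$ and these strict inequalities persist with each $\ell_l$ replaced by $\omega\ell_l$.

On that subevent, (3.2) shows that the solution $\bar x$ is almost surely unique and has level $j$. It also shows that the problem with $\hat g'$ in place of $\hat g$ has a solution $x$ of level less than $j$. The residual of $x$ for that problem is zero, and projection is nonexpansive. Thus, for the original problem,
$$\|x-\bar x\|\ge R_j/2,\qquad\|r(x)\|\le C\sigma\delta\le C.\tag{3.3}$$

For $\alpha$, take $L=1$. Then $x=0$ and $\|y(x)\|\le C$, so (3.3) gives $\alpha\ge cRKH/\sigma$. The choice $K=1+\lfloor C\sigma t/(HR)\rfloor$ makes $\alpha>t$, with probability at least $c/K\ge c\min\{1,HR/(\sigma t)\}$.

For $\beta$, the weight in (1.3) is at most $CR_j$, so (3.3) gives $\beta\ge cKH/\sigma$. Take $K=1+\lfloor C\sigma t/H\rfloor$ and $L=\min\{K,\lfloor\log_22R\rfloor\}$. Then $\beta>t$ with probability at least $c\min\{1,H\log(2R)/(\sigma t)\}$. ∎

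## 4. Matching Upper Bounds

We first estimate $\gamma(\mathcal B(\rho))$. Lemma 4.1 bounds the mean relative divergence of a monotone map. Lemma 4.2 will show that a single sensitive perturbation forces a large local average of that divergence.

We repeatedly use two elementary facts. The Jacobian of a monotone Lipschitz map has positive semidefinite symmetric part. Also, $\mathbb E\operatorname{div}V(g)=\mathbb E\,V(g)\cdot g$ whenever $V$ is locally Lipschitz and both $V$ and its derivative grow at most polynomially.

**4.1 Lemma** (Mean relative divergence) If $\Phi:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz, with $\|\Phi\|\le R'$ everywhere, then
$$\mathbb E\,\frac{\operatorname{div}\Phi(g)}{\psi(\Phi(g))}\le C\big(\sqrt n+H\log(1+R')\big).$$

**Proof** For $x,z\in\mathbb R^n$ define
$$\Gamma=I+\frac{zz^T}{H^2},\qquad W=(1+x\cdot\Gamma x)^{1/2},\qquad\Lambda=\Big(1+\frac{\|z\|^2}{H^2}\Big)^{1/2},$$
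$$\theta=\Lambda+\log W,\qquad U(x,z)=\theta\,\Gamma x/W.$$
Then $\psi(x)\le W\le\Lambda\psi(x)$, $|x\cdot z|\le HW$ and $1\le\Lambda\le\theta$.

Given $\xi\in\mathbb R^n$, put $p=\xi\cdot\Gamma x/W$ and $\eta=\xi-px/W$. The matrix $\partial_xU$ is symmetric, and
$$\xi\cdot(\partial_xU)\xi=\frac{p^2+\theta(\xi\cdot\Gamma\xi-p^2)}W,\qquad\|\eta\|^2\le\eta\cdot\Gamma\eta\le\xi\cdot\Gamma\xi-p^2.$$
Consequently
$$\frac{\|\xi\|^2}{2\psi(x)}\le\frac{p^2\|x\|^2}{W^2\psi(x)}+\frac{\|\eta\|^2}{\psi(x)}\le\frac{p^2+\Lambda\|\eta\|^2}W\le\xi\cdot(\partial_xU)\xi.\tag{4.1}$$
Differentiation in $z$ gives
$$U\cdot z-\operatorname{div}_zU=\frac{x\cdot z}{H^2W}\Big[\theta(H^2+\|z\|^2-n-1)-\Lambda+(\theta-1)(1-W^{-2})\Big].$$
Integrate the field $z\mapsto U(\Phi(z),z)$ by parts. By (4.1) and the monotonicity of $\Phi$,
$$\mathbb E\frac{\operatorname{div}\Phi}{2\psi(\Phi)}\le\mathbb E\operatorname{tr}\big((\partial_xU)\Phi'\big)=\mathbb E\big[U\cdot g-\operatorname{div}_zU\big]\le\frac1H\,\mathbb E\Big[\theta\big(H^2+\big|\|g\|^2-n\big|+3\big)\Big].$$
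Here $\theta\le2\Lambda+\log(1+R')$, $\mathbb E\Lambda^2=1+H^2$ and $\mathbb E(\|g\|^2-n)^2=2H^4$. The Cauchy–Schwarz inequality completes the proof. ∎

**4.2 Lemma** Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with $G(0)=0$ and $\max_{\|z\|\le1}\|G(z)\|=1$. Put $D(z)=G(z)\cdot z\ge0$. Suppose that the component $G_\perp$ orthogonal to some fixed unit vector $v$ satisfies
$$\|G_\perp(z)\|^2\le6(1+\|G(z)\|)D(z)\qquad\forall z.\tag{4.2}$$
Then $\mathbb E\big[D(\theta g)/(1+\|G(\theta g)\|)\big]\ge c$ for $1\le\theta\le2$.

**Proof** We first show that $D(p)>0.01$ at some point $p$ of the unit ball. Otherwise $\|G_\perp\|\le0.35$ on that ball. Take $e$ in the ball with $\|G(e)\|=1$, and choose the sign of $v$ so that $G(e)\cdot v\ge0.9$. Since $G(v)\cdot v=D(v)$, we have $\|G(v)\|\le0.36$. Monotonicity now gives the contradiction
$$0.9\le G(e)\cdot v\le D(e)+D(v)-G(v)\cdot e\le0.38.$$

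Put $u=p/\|p\|$. Write $z=\xi u+\zeta$ with $\zeta\perp u$, and let $z'=-\xi u+\zeta$. For $\xi>0$, monotonicity on the pairs $(z,p)$, $(z',-p)$ and $(z,z')$ gives
$$D(z)\ge G(z)\cdot p+G(p)\cdot(z-p),$$
$$D(z')\ge-G(z')\cdot p+G(-p)\cdot(z'+p),\qquad G(z)\cdot p\ge G(z')\cdot p.$$
Hence
$$D(z)+D(z')\ge(\xi-\|p\|)\big(G(p)-G(-p)\big)\cdot u+\big(G(p)+G(-p)\big)\cdot\zeta.$$
The right side is at least $0.01$ if $\xi\ge2$ and its last term is nonnegative. For $z=\theta g$ this happens with probability at least $\frac12\Pr(g_1\ge2)>0.01$. Since $z$ and $z'$ have the same law,
$$\Pr\big(D(\theta g)\ge1/200\big)\ge1/200.\tag{4.3}$$

Let $Y(z)=1+|G(v)\cdot z|+|G(-v)\cdot z|$. Monotonicity on the pairs $(z,\pm v)$ gives $|G\cdot v|\le D+Y$. By (4.2), $\|G_\perp\|\le\frac12(1+\|G\|)+3D$. Therefore
$$1+\|G\|\le2+2Y+8D.$$
As $\mathbb EY(\theta g)\le5$, we have $\Pr(Y(\theta g)>2000)\le1/400$. Together with (4.3), this shows that $D/(1+\|G\|)\ge c$ with probability at least $1/400$. ∎

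**4.3 Theorem** (Relative sensitivity) For every maximal monotone $T$ on $\mathbb R^n$, $R\ge1$ and $\rho>0$,
$$\gamma(\mathcal B(\rho))\le C\rho\,(\sqrt n+H\log2R).$$

**Proof** We may assume that $\mathcal B(\rho)\ne\emptyset$ and $\rho\le n^{-1/2}$.

*Truncation.* Let $B$ be the closed ball of radius $2R+1$ about the origin. Then $T_B:=T+N_B$ is maximal monotone and onto. Let $z\in\mathcal B(\rho)$, with associated $x,y,e$. We claim that, after changing $y$ if necessary,
$$z\in T_B(x),\quad z+e\in T_B(y),\quad\|e\|\le\rho\varepsilon,\quad\text{where }\varepsilon:=\min\Big\{1,\frac{\|y-x\|}{\psi(x)}\Big\}>0.\tag{4.4}$$
This is immediate if $y\in B$. Otherwise take $y'\in T_B^{-1}(z+e)$. If $y'$ is interior to $B$, then the segment $[y',y]$ lies in $T^{-1}(z+e)$. So in either case $T_B^{-1}(z+e)$ contains a boundary point of $B$. With that point as $y$ we have $\varepsilon=1$, while $\|e\|<\rho$ by the definition of $\mathcal B(\rho)$.

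*Regularization.* Since $\psi$ is strongly convex on $B$, the map
$$\Phi:=(T_B+\rho\nabla\psi)^{-1}$$
is everywhere defined, monotone and Lipschitz, with values in $B$. Put $f=\operatorname{div}\Phi/\psi(\Phi)$ and $z_*=z+\rho\nabla\psi(x)$, so that $\Phi(z_*)=x$. We shall prove
$$f^*(z_*)>c/\rho.\tag{4.5}$$

Let $F(u)=(\Phi(z_*+u)-x)/\psi(x)$, and let $\perp$ refer to a unit vector $v$ with $x\in\mathbb Rv$. For $\Delta=\psi(x)F(u)$ and $p=x+\tau\Delta$ with $0\le\tau\le1$,
$$\Delta\cdot\nabla^2\psi(p)\Delta=\frac{\|\Delta\|^2+\|x\|^2\|\Delta_\perp\|^2}{\psi(p)^3}\ge\frac{\psi(x)\|F_\perp(u)\|^2}{(1+\tau\|F(u)\|)^3}.$$
Monotonicity of $T_B$ gives $\Delta\cdot u\ge\rho\,\Delta\cdot(\nabla\psi(x+\Delta)-\nabla\psi(x))$. Integration in $\tau$ therefore yields
$$F(u)\cdot u\ge\frac{\rho\|F_\perp(u)\|^2}{2(1+\|F(u)\|)}.\tag{4.6}$$

Comparing the unit vectors $(1,y)/\psi(y)$ and $(1,x)/\psi(x)$ shows that $\|\nabla\psi(y)-\nabla\psi(x)\|\le2\varepsilon$. By (4.4), the point $u_1=e+\rho(\nabla\psi(y)-\nabla\psi(x))$ thus satisfies $\|u_1\|\le3\rho\varepsilon$ and $\Phi(z_*+u_1)=y$. In particular $\|F(u_1)\|\ge\varepsilon$. Hence there is $s\in(0,3\rho\varepsilon]$ with $\max_{\|u\|\le s}\|F(u)\|=\varepsilon$. By (4.6), the map $G(u)=F(su)/\varepsilon$ satisfies the hypotheses of Lemma 4.2.

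Let $V=\nabla\psi(F)=F/\psi(F)$. We have $\nabla^2\psi\preceq I/\psi$ and $\psi(\Phi(z_*+u))\le\sqrt2\,\psi(x)\psi(F(u))$. It follows that, almost everywhere,
$$\operatorname{div}V(u)\le\frac{\operatorname{div}F(u)}{\psi(F(u))}\le\sqrt2\,f(z_*+u).$$
For $1\le\theta\le2$, integration by parts and Lemma 4.2 now give
$$\sqrt2\,\mathbb Ef(z_*+\theta sg)\ge\frac{\mathbb E\,V(\theta sg)\cdot g}{\theta s}\ge\frac\varepsilon{\theta^2s}\,\mathbb E\frac{D(\theta g)}{1+\|G(\theta g)\|}\ge\frac c\rho.$$
Taking $a=4s^2\le36/n$ in the definition of $f^*$ proves (4.5).

*Return to $z$.* Let $Z_*$ be the set of points satisfying (4.5). By Lemma 2.2, and Lemma 4.1 applied to the maps $\Phi(\theta\,\cdot)$,
$$\gamma(Z_*)\le C\rho(\sqrt n+H\log2R).$$
We have shown that $\mathcal B(\rho)\subset J(Z_*)$, where $J=I-\rho\nabla\psi\circ\Phi$ is Lipschitz and moves points by at most $\rho$.

At a point where $\Phi$ is differentiable, put $\Sigma=\nabla^2\psi(\Phi)$ and $P=\rho\Sigma^{1/2}\Phi'\Sigma^{1/2}$. Monotonicity of $T_B$ gives $\Phi'\xi\cdot J'\xi\ge0$ for all $\xi$. With $\xi=\Sigma^{1/2}\eta$, this reads $P\eta\cdot\eta\ge\|P\eta\|^2$, so $\|I-P\|\le1$. Since $J'$ is similar to $I-P$, we get $|\det J'|\le1$.

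Moreover $\varphi(J(u))\le C\varphi(u)$ whenever $\|J(u)\|\le1/\rho$. The area formula gives
$$\gamma(\mathcal B(\rho))\le C\gamma(Z_*)+\Pr(\|g\|>1/\rho)\le C\gamma(Z_*)+\rho\sqrt n.\qquad\blacksquare$$

For the weight in (1.2) we must also treat points $y$ much smaller than $x$. Put $R_j=2^j$ and $B_j=\{\|x\|\le R_j\}$. We consider only those $j\ge1$ for which $R_j\le R$ and the interior of $B_j$ meets the domain of $T$. Let $O_j$ be the complement of the closed set $T(B_j)$.

For $z\in O_j$, the nonempty convex set $(T+N_{B_j})^{-1}(z)$ lies on the boundary of $B_j$. It is therefore a single point $R_jv_j(z)$. The unit vector field $v_j$ is monotone and continuous on $O_j$. Let $\lambda_j(z)$ be the least $\lambda\ge0$ with
$$z-\lambda v_j(z)\in T(R_jv_j(z)).\tag{4.7}$$
The function $\lambda_j$ is positive and lower semicontinuous. Parts (b) and (c) below adapt to monotone operators the normal and radial estimates that Nazarov [15] used for convex sets.

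**4.4 Lemma** Let $h\ge1$ and $d>0$.

(a) If $z\in O_j$, $z+e\in T(y)$ and $\|y\|\le R_j/2$, then $\lambda_j(z)\le3\|e\|$.

(b) Let $Z\subset O_j$ be a Borel set on which $\lambda_j\le d$ and $v_j(z)\cdot z\le h$. For $z\in Z$ and $\tau\ge0$, the point $z_\tau=z+\tau v_j(z)$ lies in $O_j$, with $v_j(z_\tau)=v_j(z)$ and $\lambda_j(z_\tau)=\lambda_j(z)+\tau$. We have $\gamma(Z)\le Cdh$. If $dh\le1$, then more precisely $\gamma(Z)\le Cdh\,\gamma(Z')$ for every Borel set $Z'$ containing all the points $z_\tau$ with $1/h\le\tau\le2/h$.

(c) Let $Y$ be the set of $z\in O_j$ with $v_j(z)\cdot z>h$ for which there are $y,e$ satisfying
$$z+e\in T(y),\qquad\|y\|\le R_j,\qquad\|e\|\le d,\qquad y\cdot z\le R_jh/4.$$
Then $\gamma(Y)\le Cd\sqrt n/h$.

**Proof** Write $v=v_j(z)$ and $\lambda=\lambda_j(z)$.

(a) By (4.7) and monotonicity, $(R_jv-y)\cdot(\lambda v+e)\le0$. Hence $\lambda R_j/2\le3R_j\|e\|/2$.

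(b) The convex set $T(R_jv)$ contains no point $z-\lambda'v$ with $\lambda'<\lambda$. If $z_\tau\in T(y)$ for some $y\in B_j$, then monotonicity gives $(y-R_jv)\cdot v\ge0$. This forces $y=R_jv$, which the preceding sentence excludes. So $z_\tau\in O_j$, and the formulas for $v_j$ and $\lambda_j$ follow.

Now let $dh\le1$. Since $v_j$ is monotone, $z\mapsto z_\tau$ has a 1-Lipschitz inverse. Also $\varphi(z_\tau)\ge e^{-4}\varphi(z)$ for $\tau\le2/h$. Hence each such image of $Z$ has measure at least $e^{-4}\gamma(Z)$. The images for $\tau=1/h+id$, with integers $0\le i\le1/(dh)$, are disjoint, because $\lambda_j$ takes values in $(\tau,\tau+d]$ on them. This proves the precise bound. The bound $\gamma(Z)\le Cdh$ follows, and it is trivial when $dh>1$.

(c) Suppose that $z$ and $\kappa z$ both lie in $Y$, with $0<\kappa<1$, and let $y,e$ correspond to $z$. The point $x'=R_jv_j(\kappa z)$ satisfies $x'\cdot z>R_jh$. Monotonicity of $T+N_{B_j}$ gives $(y-x')\cdot((1-\kappa)z+e)\ge0$. Thus
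$$(1-\kappa)\tfrac34R_jh\le2R_jd.$$
We may assume $d/h\le1/6$. Then on each ray from the origin, the values of $\log\|z\|$ for $z\in Y$ lie in an interval of length $6d/h$. The variable $\log\|g\|$ is independent of $g/\|g\|$, and by Stirling's formula its density is at most $C\sqrt n$. ∎

**4.5 Theorem** (Sensitivity with Mangasarian's weight) For every maximal monotone $T$ on $\mathbb R^n$, $R\ge1$ and $\rho>0$,
$$\gamma(\mathcal A(\rho))\le C\rho\,(\sqrt n+HR).$$

**Proof** Discard the set $\mathcal B(17\rho)$, the set $\{\|z\|>1/(240\rho)\}$, and the null set where $T^{-1}$ has more than one value. By Theorem 4.3 and Markov's inequality, their total measure obeys the asserted bound.

Let $z$ be a remaining point of $\mathcal A(\rho)$, with $x,y,e$ as in (2.1). Since $z\notin\mathcal B(17\rho)$, we have $1+\|x\|>16(1+\|y\|)$. Choose $j$ with $\|x\|/4<R_j\le\|x\|/2$. Then $\|y\|<R_j/2$ and $z\in O_j$. By (2.1) and Lemma 4.4(a),
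$$\|e\|\le\frac{5\rho R_j}{1+\|y\|},\qquad\lambda_j(z)\le\frac{15\rho R_j}{1+\|y\|}.\tag{4.8}$$
Below, $h$ ranges over $H,2H,4H,\dots$. There are three cases.

*Case 1: $v_j(z)\cdot z\le H$.* By (4.8) and Lemma 4.4(b), these points have total measure at most $\sum_jC\rho R_jH\le C\rho RH$.

*Case 2: $h<v_j(z)\cdot z\le2h$ and $y\cdot z\le R_jh/4$.* By (4.8) and Lemma 4.4(c), the total measure is at most $\sum_{j,h}C\rho R_j\sqrt n/h\le C\rho RH$.

*Case 3: $h<v_j(z)\cdot z\le2h$ and $y\cdot z>R_jh/4$.* Let $\nu\ge1$ be the power of two with $\nu\le\|z\|<2\nu$. As $\|y\|\|z\|>R_jh/4$, (4.8) gives
$$\lambda_j(z)\le d:=\frac{120\rho\min\{R_jh,\nu\}}h\le\frac1{2h}.$$
For fixed $j,h,\nu$, apply Lemma 4.4(b), with $2h$ in place of $h$, to the set defined by these bounds on $\lambda_j$, $v_j\cdot z$ and $\|z\|$. The displaced points have norm in $[\nu,3\nu]$ and lie in
$$Z_{j,h}:=\Big\{z\in O_j\ \Big|\ h<v_j(z)\cdot z\le3h,\ \ \frac1{2h}\le\lambda_j(z)\le\frac2h\Big\}.$$
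After summation over $\nu$, the total measure in Case 3 is at most
$$C\rho\sum_{j,h}\mathbb E\big[\min\{R_jh,\|g\|\};\ g\in Z_{j,h}\big].\tag{4.9}$$

It remains to control the overlap of the sets $Z_{j,h}$. Let $Y_{j,h}$ consist of the points of $Z_{j,h}$ that also lie in some $Z_{i,h'}$ with $i\le j-8$. For each $j$, a point lies in at most two of the $Z_{j,h}$. So it lies in at most sixteen of the sets $Z_{j,h}\setminus Y_{j,h}$ altogether, and these sets contribute at most $C\rho\sqrt n$ to (4.9).

For $z\in Y_{j,h}$, take $i,h'$ as above and put $y'=R_iv_i(z)$ and $e'=-\lambda_i(z)v_i(z)$. Then $z+e'\in T(y')$ and $\|e'\|\le2/h'\le2/H$. Lemma 4.4(a) gives $1/(2h)\le6/h'$, whence
$$y'\cdot z\le3R_ih'\le36R_ih\le R_jh/4.$$
By Lemma 4.4(c), $\gamma(Y_{j,h})\le CH/h$. Bound the minimum in (4.9) by $(R_jh\|g\|)^{1/2}$ and apply Hölder's inequality, using $(\mathbb E\|g\|^2)^{1/4}=H$. The sets $Y_{j,h}$ then contribute at most
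$$C\rho\sum_{j,h}(R_jh)^{1/2}H\,(H/h)^{3/4}\le C\rho R^{1/2}H^{3/2}\le C\rho(\sqrt n+HR).\qquad\blacksquare$$

**4.6 Theorem** (Exact order of the tails) Relations (1.4) and (1.5) hold for all $n\ge2$, $R\ge1$, $0<\sigma\le1$ and $t>0$.

**Proof** The lower bounds are Theorem 3.2. For $t\ge2$, the upper bounds follow from Proposition 2.1 and Theorems 4.3 and 4.5. For $t<2$ they are trivial, because $\sigma\le1$. ∎

## 5. Concluding Remarks

The examples of Section 3 are solvable linear programs, so they have strictly complementary solutions. The lower bound in (1.4) therefore also applies to the constant of the nondegenerate error bound [10, Theorem 3.2]. In the other direction, the upper bounds never use polyhedrality, and they hold for every closed convex $X$.

The logarithm in (1.5) is useful for rational data. Suppose that $M,A,b$ have total bit length $L\ge n$, that $\|M\|\le1$, and that $\|\bar q\|\le2^L$. Cramer's rule, applied to the complementarity form of (1.1), gives $\|\bar x\|\le2^{CL}(1+\|q\|)$ whenever a solution exists. Hence, for $\sigma\le1$, with probability at least $0.99$ the problem is either unsolvable or satisfies
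$$\beta\le C(\sqrt n+n^{1/4}L)/\sigma.$$
Constants of Hoffman type, by contrast, can be exponential in $L$.

Lemma 3.1 has a geometric consequence. The density of $f(\hat g)$ at $\ell$ is the Gaussian surface area of the polyhedron $\{z\mid a_i\cdot z\le\ell\ \forall i\}$. For some $\ell\in(h,h+w]$ this area is at least $cn^{1/4}$. Thus the order in Ball's theorem is attained with explicit facet normals, whereas the normals in [14, 15] are random.

Finally, we have placed no limit on the number of constraints. The polytopes that give the terms in $n^{1/4}$ have at least $e^{c\sqrt n}$ vertices. We do not know whether those terms can be reduced when $A$ has polynomially many rows, or when $X$ is the nonnegative orthant.
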